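# HOW MANY COLOURS MAKE EVERY REGULAR TREE LANGUAGE FUNCTION DISTINGUISHABLE?

Claude

*Autonomous unpublished manuscript*

**Abstract.** Fernau [*RAIRO-Theor. Inf. Appl.* **41** (2007) 351–374] attached to every finite-state distinguishing function δ a class of regular tree languages that is identifiable from text. We ask how much one such class can cover if the trees are left intact but every interior node may receive one of $c$ colours. Fix a ranked alphabet with a symbol of arity at least two, and let γ be the exponential growth rate of its trees, counted by interior nodes. We prove that a single δ can cover all regular tree languages if and only if $c>\gamma$. For binary skeletons over $s$ terminal letters, exactly $4s+1$ colours are therefore needed. The smallest δ covering all deterministic $n$-state automata has doubly exponential size for $c=1$, and size $n^{\Theta(1)}$ for $2\le c<\gamma$. For $c\le\gamma$, the smallest δ covering all sets of trees with at most $\ell$ interior nodes has size $(\gamma/c+o(1))^\ell$.

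**Mathematics Subject Classification.** 68Q32, 68Q45.

## 1. Introduction

No learner identifies all regular tree languages from positive examples [9]. Building on Angluin [1], Sakakibara [11] showed that the 0-reversible ones can be identified. Fernau [6, 7] extended this to the class δ-DT of δ-distinguishable tree languages, where δ is any finite-state function used to settle backward nondeterminism. A target outside the chosen class can be brought into reach in three ways:

- One can change the trees. Sakakibara's normal form does so and preserves only their yields. As Fernau stresses, this is unsatisfactory when the syntax trees themselves matter.
- One can enlarge δ. This enlarges the class, but also the telltale sets [7, Section 6].
- One can split the label of an interior node into several variants, as in [7, Example 3.5]. We call these variants *colours*.

The last two remedies keep the trees, and either works for a single target if used without limit. However, δ and the alphabet must be fixed before the target is known. We study how the two resources trade against each other.

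Assume that some symbol has arity at least two, and let γ be the growth rate of the trees. The following table gives the size of the smallest δ for which every language of a deterministic $n$-state automaton has a coloured version in δ-DT.

| Colours | Size of δ |
|---|---|
| $c=1$ | doubly exponential |
| $2\le c<\gamma$ | $n^{\Theta(1)}$ |
| $c=\gamma$ | unbounded, at most polynomial |
| $c>\gamma$ | independent of $n$ |

Up to the threshold, every distinguishing function misses some finite language. Above it, δ is needed only for finitely many small trees, and 0-reversibility handles everything else. We leave the order of growth at $c=\gamma$ open.

The closest earlier work concerns projections of locally testable languages. The classical construction [12] writes a run into the tree, so the number of colours grows with the automaton. Crespi Reghizzi and San Pietro showed that two colours suffice for strings, with a window of logarithmic width [4], and later proved a two-colour theorem for trees [5]. Testable languages are function distinguishable [7, Example 3.4], but there the window, and hence δ, depends on the size of the target. We show exactly when this dependence can be removed, and our lower bounds apply to every δ. From [4] we borrow the ideas of spelling out states in blocks of colours and of reserving a colour pattern as a marker.

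Kobayashi and Yokomori [10] studied the identifiability of homomorphic images of 0-reversible string languages. Charikar, Kleinberg and Pabbaraju [3] recently showed that $s+1$ colours make any countable family of string languages over $s$ letters identifiable, and that two suffice for infinite regular languages. Their learners are unrestricted. Our lower bounds concern the reach of function distinguishability, not identifiability in general.

Section 2 fixes notation, and Section 3 states the results. The lower bounds are proved in Section 4. Section 5 gives a distinguishing function of polynomial size. Section 6 develops a construction of automata, which Section 7 uses for the two sharp upper bounds. Section 8 lists what remains open.

## 2. Definitions

**Trees.** Let $V$ be a ranked alphabet and $V_k$ its set of symbols of arity $k$. A symbol with several arities counts once for each. *Throughout, $s=|V_0|\ge1$ and the largest arity is $m\ge2$.* Asymptotic notation refers to a fixed alphabet and a fixed number of colours. Logarithms are binary unless a base is shown.

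The *weight* $\|t\|$ of a tree is its number of interior nodes. A *context* $u$ is a tree with exactly one leaf labelled $\square$, and $u\#t$ results from putting $t$ in its place. The *quotient* of a tree language $T$ by $t$ is $U_T(t)=\{u\mid u\#t\in T\}$. Exchanging a subtree for one with the same quotient does not change the quotient of the whole tree.

The *Polish word* of a tree lists its symbols in preorder. No Polish word is a proper prefix of another. We fix $a\in V_0$ and $f_0\in V_m$, and write $t\circ t'$ for $f_0(t,t',a,\dots,a)$.

**Counting trees.** Put
$$\varphi(x)=\sum_{k\ge1}|V_k|x^k,\qquad \gamma=\min_{y>0}\frac{\varphi(s+y)}{y},$$
and let $y_*$ attain the minimum. Note that $\gamma\ge4$. Let $W_j$ be the set of trees of weight $j$. The series $y=\sum_{j\ge1}|W_j|z^j$ satisfies $y=z\varphi(s+y)$, and all $m+1$ coefficients of $\varphi(s+y)$ are positive. The standard asymptotics for such equations [8, Theorem VI.6] give
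$$|W_j|=\Theta(\gamma^jj^{-3/2}).\tag{1}$$
A tree of weight $j$ has at most $mj+1$ nodes. Hence there are at least $|W_j|/s$ and at most $O(\gamma^j)$ contexts of weight $j$.

**Tree automata.** As in [7], the state set $Q$ is disjoint from $V_0$, and constants evaluate to themselves. Our tree languages therefore contain no trees of weight zero. A transition has the form $f(p_1,\dots,p_k)\to p_0$, with $p_0\in Q$ and $p_1,\dots,p_k\in Q\cup V_0$.

Two different transitions with the same symbol *clash in position* $i\in\{0,\dots,k\}$ if they agree in all other positions. An automaton is *deterministic* if it has no clash in position 0. It is *0-reversible* if it has one final state and no clash at all.

**Function distinguishability.** A *distinguishing function* δ is the possibly partial evaluation map of a deterministic tree automaton. Its *size* is the number of states. We use Fernau's characterization [7, Theorem 4.5 and Section 7]: a regular tree language $T$ lies in δ-DT if and only if δ is defined on $T$ and
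$$u\#t_1,\ u\#t_2\in T\ \text{ and }\ \delta(t_1)=\delta(t_2)\quad\Longrightarrow\quad U_T(t_1)=U_T(t_2).\tag{D}$$

**Lemma 2.1.** *Let δ be total, and let $B$ be deterministic with one final state. Suppose that, whenever two transitions clash with arguments $p\ne p'$, no tree reaching $p$ has the same δ-value as a tree reaching $p'$. Then $T(B)\in\delta$-DT.*

*Proof.* Under the premise of (D), follow both runs from the root towards $\square$. They agree at the root. If they agree at a node, the two transitions used there can differ only in the argument on the path. The two subtrees in that position have equal δ-values, so these arguments agree too. Thus $t_1$ and $t_2$ reach the same state. □

Let $\iota_N$ be the distinguishing function that maps each tree of weight below $N$ to itself, and all other trees to one further state.

**Lemma 2.2.** *Let δ be total and $T\in\delta$-DT. If $F$ consists of trees of positive weight below $N$, then $T\cup F\in(\delta\times\iota_N)$-DT.*

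*Proof.* Different trees with the same $\iota_N$-value have weight at least $N$. Adding $F$ does not change their quotients. □

## 3. Coloured tree languages

**Definition 3.1.** A *coloured tree* is a tree over $V$ whose interior nodes also carry colours from $\{0,\dots,c-1\}$. It is a tree over the alphabet with $c$ copies of each non-constant symbol. A *colouring* of $T$ is a set of coloured trees that becomes exactly $T$ when the colours are erased. A distinguishing function δ on coloured trees *covers* $T$ if some colouring of $T$ lies in δ-DT.

Let $D_c(n)$ be the least size of a δ that covers all languages of deterministic automata with at most $n$ states. Let $E_c(\ell)$ be the least size of a δ that covers all subsets of $W_1\cup\dots\cup W_\ell$.

**Theorem 3.2** (Threshold theorem). *For $c\ge2$, write $L=\log_c\gamma$.*

1. *$\log\log D_1(n)=(|V_m|+o(1))\,n^m\log n$.*
2. *If $2\le c<\gamma$, then $n^{\alpha-o(1)}\le D_c(n)\le O(n^{6+3L})$, where $\alpha=\max\{1-1/L,\ (L-7)/8\}$.*
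3. *If $c=\gamma$, then $(\log n)^{1/2-o(1)}\le D_c(n)\le O(n^9)$.*
4. *If $c>\gamma$, then one distinguishing function covers all regular tree languages over $V$.*

For $2\le c\le\sqrt\gamma$, both exponents in item 2 lie between $L/16$ and $6L$. In that range the exponent is thus determined up to an absolute constant factor. For $E_c$ we obtain the exact rate.

**Theorem 3.3** (Tradeoff theorem). *If $1\le c\le\gamma$, then $\lim_{\ell\to\infty}E_c(\ell)^{1/\ell}=\gamma/c$.*

**Example 3.4.** For skeletons with one binary symbol, $\gamma=\min_y(s+y)^2/y=4s$. So $4s+1$ colours allow one δ to cover all regular sets of such skeletons, and $4s$ colours do not. If a unary symbol is added, then $\gamma=2s+1+2\sqrt{s(s+1)}$, and the least sufficient number is $4s+2$.

**Remark 3.5.** The algorithm δ-`Ident` identifies δ-DT and outputs only members of δ-DT [7, Section 6]. For $c>\gamma$, one fixed instance of it, followed by erasing colours, therefore learns every regular target from any text for a suitable colouring of that target. For $c\le\gamma$, every instance has a finite target that it never conjectures, whatever coloured examples it receives (Proposition 4.3).

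## 4. Lower bounds

**One colour.** Here δ must essentially simulate all targets at once. The upper bound is the usual product bound for free algebras [2].

**Proposition 4.1.** *For $n\ge3$,*
$$n^{|V_m|(n-2)^m}\le\log D_1(n)\le(n+1)^{\varphi(n+s)}\log(n+1).$$

*Proof.* There are $(n+1)^{\varphi(n+s)}$ partial deterministic transition tables on $n$ states. The function recording the outcome of each of them satisfies (D) for all targets. This gives the upper bound.

For the lower bound, consider automata with state set $\mathbb Z_n$ and final state 1. Prescribe
$$a\circ a\to0,\qquad i\circ a\to i+1,\qquad a\circ0\to1,\qquad a\circ i\to0\quad(i\ne0),$$
and let $\circ$ act as NAND on $\{0,1\}$. Choose an arbitrary target for each $g(i_1,\dots,i_m)$ with $g\in V_m$ and $i_1,\dots,i_m\in\{2,\dots,n-1\}$. This gives a family $\mathcal A$ of $n^{|V_m|(n-2)^m}$ automata.

Every state is reached by a tree that uses only prescribed transitions. Using increments and the zero test, we obtain for each free table entry and each $j$ a tree that evaluates to 1 if the entry is $j$, and to 0 otherwise. As NAND is complete, every $\mathcal S\subseteq\mathcal A$ has a tree $t_{\mathcal S}$ with value 1 in the members of $\mathcal S$ and value 0 in the others.

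Suppose that $A$ lies in exactly one of $\mathcal S$ and $\mathcal S'$. Then $A$ accepts both $t_{\mathcal S}$ and $t_{\mathcal S'}$ in the context $(a\circ a)\circ\square$, but only one of them in the context $\square$. By (D), their δ-values differ. So δ has at least $2^{|\mathcal A|}$ states. □

**Finite targets.** For the critical case $c=\gamma$, we need to know how much one forbidden subtree lowers the growth rate.

**Lemma 4.2.** *Let $t_0$ be a coloured tree of weight $h\ge1$, and put $\varepsilon=(c\gamma)^{-h}/(hy_*)$. Then $\varepsilon\le1$, and at most $s+y_*(c\gamma/(1+\varepsilon))^b$ coloured trees of weight at most $b$ have no subtree $t_0$.*

*Proof.* Let $P_j(z)$ be the sum of $z^{\|t\|}$ over the coloured trees with $1\le\|t\|\le j$. Let $Y_j(z)$ be the same sum over those without subtree $t_0$. Put $z_0=1/(c\gamma)$.

We have $P_{j+1}(z)\le cz\varphi(s+P_j(z))$ and $cz_0\varphi(s+y_*)=y_*$. By induction, $P_j(z_0)\le y_*$ for all $j$. Since $t_0$ contributes to $P_h$,
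$$P_{h-1}(z_0)\le y_*-z_0^h=y_*(1-h\varepsilon).$$
In particular, $\varepsilon\le1$.

Put $z=(1+\varepsilon)z_0<1$. Then $Y_{h-1}(z)\le(1+\varepsilon)^h(1-h\varepsilon)y_*\le y_*$. For $j\ge h-1$, the expansion of $cz\varphi(s+Y_j(z))$ counts $t_0$ as well as every tree counted by $Y_{j+1}$. So $Y_j(z)\le y_*$ implies
$$Y_{j+1}(z)\le(1+\varepsilon)y_*-z_0^h\le y_*.$$
Thus $Y_b(z)\le y_*$ for all $b$, and each tree counted there contributes at least $z^b$. □

**Proposition 4.3.** *If $c\le\gamma$, then $E_c(\ell)\ge(\gamma/c)^\ell\ell^{-O(1)}$. If $c=\gamma$, then $E_c(\ell)=\Omega\big((\ell/\log^5\ell)^{1/2}\big)$.*

*Proof.* Let $\ell$ be large, and let δ, of size $d$, cover all subsets of $W_1\cup\dots\cup W_\ell$. For $1\le b<\ell$, let $Z$ consist of the trees $u\#t$ with $\|t\|=b$ and $\|u\|=\ell-b$. A tree has at most $\ell$ such decompositions, so $|Z|\ge\gamma^\ell\ell^{-O(1)}$.

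Given $K\subseteq Z$, choose a colouring $T'\in\delta$-DT of $K$. Order coloured trees by weight, and then lexicographically by Polish words. Let $\operatorname{rep}(t)$ be the least tree with the same quotient as $t$ with respect to $T'$. Record

- (i) the values of rep on all coloured trees of weight at most $b$;
- (ii) for each coloured context $u$ of weight $\ell-b$, the set $\{\operatorname{rep}(t)\mid\|t\|=b,\ u\#t\in T'\}$.

This record tells which of the trees $u\#t$ lie in $T'$, so it determines $K$. By (D), each set in (ii) has at most $d$ elements. Each recorded tree takes $O(\ell)$ bits, and there are $2^{|Z|}$ sets $K$. Hence, for a constant $C$ and with $\beta=c\gamma$,
$$\gamma^\ell\le\ell^C\big(\beta^b+d\,(c\gamma)^{\ell-b}\big).\tag{2}$$
Take the largest $b$ with $\ell^C(c\gamma)^b\le\gamma^\ell/2$. Then $1\le b<\ell$, and (2) gives $d\ge\gamma^{2\ell}(c\gamma)^{-\ell}\ell^{-O(1)}$. This is the first claim.

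Now let $c=\gamma$. We may assume $d\le\ell$. Let $h\ge1$ be least with $|W_h|>d$. By (1), $h=O(\log\ell)$ and $\gamma^h=O(dh^{3/2})$.

Repeat the argument with a colouring $T'$ of $K\cup W_h$. It contains two trees $t_0'<t_0$ of weight $h$ with the same δ-value. By (D), they have the same quotient. No value of rep contains $t_0$, since replacing $t_0$ by $t_0'$ would give a smaller tree. Moreover,
$$\operatorname{rep}(f(t_1,\dots,t_k))=\operatorname{rep}\big(f(\operatorname{rep}(t_1),\dots,\operatorname{rep}(t_k))\big).$$
In (i), it therefore suffices to record $t_0$ and the values of rep on trees without a *proper* subtree $t_0$. These trees are $t_0$ itself and the trees counted in Lemma 4.2. So (2) holds with $\beta=\gamma^2/(1+\varepsilon)$, where $1/\varepsilon=O(d^2\log^4\ell)$ and $C$ is still independent of $d$.

Take the least $b$ with $\ell^Cd\gamma^{2(\ell-b)}\le\gamma^\ell/2$. Then $b=\ell/2+O(\log\ell)$, and (2) yields $(1+\varepsilon)^b\le\ell^{O(1)}$. Hence $\varepsilon\ell=O(\log\ell)$, which gives $d^2=\Omega(\ell/\log^5\ell)$. □

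A finite language is accepted by a deterministic automaton whose states are its subtrees. By (1), $D_c(n)\ge E_c(\lfloor\log_\gamma n\rfloor)$ for large $n$. This gives the exponent $1-1/L$ in Theorem 3.2(2) and the lower bound in Theorem 3.2(3).

**Few colours.** The exponent $(L-7)/8$ is smaller than $1-1/L$ when $1<L\le8$. For larger $L$, we combine polynomial hashing with the fact that two points determine a line.

**Proposition 4.4.** *If $c\ge2$ and $\gamma>c^8$, then $D_c(n)\ge n^{(L-7)/8-o(1)}$.*

*Proof.* Let $\ell$ be large. Put $Y=W_\ell$ and $\nu=c^{\ell+1}$, and let $p$ be the least power of two with $p\ge\ell^2\nu^4$. View $\mathbb F_{p^2}$ as a plane over $\mathbb F_p$. It has $p^2$ non-vertical lines, and every point lies on $p$ of them. Since $\gamma>c^8$, we can identify these lines with the members of a set $Z\subseteq Y$.

Identify the symbols of $V$ with distinct nonzero elements of $\mathbb F_{p^2}$. For $\xi\in\mathbb F_{p^2}$ and a tree $t$ with Polish word $v_1v_2\cdots$, put $h_\xi(t)=\sum_iv_i\xi^i$. For uniform ξ, two different members of $Y$ have the same hash value with probability $O(\ell/p^2)$. Define
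$$T_\xi=\{t\circ z\mid t\in Y,\ z\in Z,\ h_\xi(t)\text{ lies on }z\}.$$
This language has $p|Y|$ members. It has a deterministic automaton with $O(p^2\ell^2)=c^{8\ell}\ell^{O(1)}$ states. The automaton remembers subtrees of members of $Z$ literally. For other trees of weight at most $\ell$, it stores the hash value, the number of nodes and the weight.

Let δ, of size $d$, cover every $T_\xi$. For a state $e$ of δ, let $C_e$ be the set of trees in $Y$ having a coloured version with δ-value $e$. These sets do not depend on ξ, and $\sum_e|C_e|\le\nu|Y|$. Put $C_{e,x}=C_e\cap h_\xi^{-1}(x)$.

Fix a colouring $T'\in\delta$-DT of $T_\xi$. For a coloured version $u$ of a context $\square\circ z$, let $G(u,e)$ be the set of $t$ with $u\#t\in T'$ and $\delta(t)=e$. Its members all have the same quotient. There are two cases.

- Two members of $G(u,e)$ have different hash values. Then each member is accepted only together with the unique line through these two points. All sets of this kind together account for at most $\nu|Y|$ members of $T_\xi$.
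- Otherwise, erasing colours maps $G(u,e)$ into one set $C_{e,x}$ with $x\in z$.

Each context $\square\circ z$ has ν coloured versions. Using the Cauchy–Schwarz inequality for the sum over $z$, we get
$$p|Y|\le\nu|Y|+\nu\sum_e\sum_{z\in Z}\max_{x\in z}|C_{e,x}|\le\nu|Y|+\nu p^{3/2}\sum_e\Big(\sum_x|C_{e,x}|^2\Big)^{1/2}.$$
The expectation of $\sum_x|C_{e,x}|^2$ is at most $|C_e|+O(\ell/p^2)|C_e|^2$. Averaging over ξ therefore gives
$$p|Y|\le\nu|Y|+O\big(\nu^2\sqrt{p\ell}\big)|Y|+\nu p^{3/2}\sqrt{d\nu|Y|}.$$
The first two terms on the right are $o(p|Y|)$. Hence $d\ge|Y|/(4\nu^3p)=(\gamma/c^7)^\ell\ell^{-O(1)}$. Given $n$, we may take $\ell=(1/8-o(1))\log_cn$. □

## 5. A distinguishing function of polynomial size

Where a tree branches heavily, we will not write states into nearby colours. Instead, we obtain them by adding values that come from below.

**Lemma 5.1.** *For every finite nonempty set $R$, there are an abelian group $X$ of order $3|R|^3$ and a surjection $\mu:X\to R$ with the following property. For all $x\in X$, $k\ge2$ and $r_1,\dots,r_k\in R$, one can write $x=x_1+\dots+x_k$ with $\mu(x_i)=r_i$ for all $i$.*

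*Proof.* Regard $R$ as a cyclic group. Put $X=\mathbb Z_3\times R^3$ and $\mu(i,b_0,b_1,b_2)=b_i$. Choosing $x_3,\dots,x_k$ first, we may assume $k=2$. The first coordinate of $x$ is a sum of two different elements of $\mathbb Z_3$. Take these as the first coordinates of $x_1$ and $x_2$. The conditions on μ now prescribe one coordinate of $x_1$ and a different coordinate of $x_2$. The others can be adjusted to give the sum $x$. □

**Cutting a tree.** Let $\ell_1\ge\ell_0\ge1$. We select *cut nodes* bottom-up. The *open part* of an interior node $v$ is the subtree at $v$, with the subtrees at the highest cut nodes strictly below $v$ replaced by leaves called *holes*. The node $v$ is cut if its open part has

- no hole and weight at least $\ell_1$, or
- one hole and weight at least $\ell_0$, or
- at least two holes.

The open part of a cut node is its *piece*. Each child of a node contributes at most one hole and weight less than $\ell_1$. So a piece has weight at most $m\ell_1$, and its holes lie in different immediate subtrees. If there are cut nodes, one of them lies above all the others.

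**Proposition 5.2.** *For $c\ge2$, some δ of size $O(n^{6+3L})$ covers the languages of all automata with at most $n$ states, deterministic or not.*

*Proof.* Apply Lemma 5.1 to $R=\{1,\dots,n\}$. Put $\ell_0=\ell_1=\ell=\lceil\log_c|X|\rceil$, and fix a surjection $e:\{0,\dots,c-1\}^\ell\to X$.

The values of δ are the coloured trees of weight below $\ell$ with at most one hole, where a hole carries an element of $X$. On reading $f$ with arguments $p_1,\dots,p_k$, form $p=f(p_1,\dots,p_k)$.

- If $p$ has at least two holes, collapse it to a single hole carrying the sum of their values.
- Otherwise, if $\|p\|\ge\ell$, collapse it to a hole carrying the image under $e$ of its first $\ell$ colours in preorder.
- Otherwise, the new state is $p$.

Collapses happen exactly at cut nodes. The size of δ is $O(|X|(c\gamma)^\ell)=O(n^{6+3L})$.

Let $A$ have state set $R$. Write $p^\mu$ for $p$ with the colours erased and each hole value $x$ replaced by the state $\mu(x)$. Obtain $B$ from the automaton of δ by keeping a collapse of $p$ to $x$ only if $A$ can evaluate $p^\mu$ to $\mu(x)$. Make $p$ final if $A$ can evaluate $p^\mu$ to a final state.

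Wherever $B$ is defined, it agrees with δ, so (D) holds. By induction over cut nodes, erasing colours maps $T(B)$ into $T(A)$.

Conversely, take an accepting run of $A$. Working top-down, give each cut node a value whose μ-image is its state in the run. If a piece has several holes, obtain their values from Lemma 5.1. Otherwise, colour the piece so that $e$ returns the required value, and give its hole, if there is one, any suitable value. Then $B$ accepts the coloured tree. □

This completes the proof of items 1–3 of Theorem 3.2.

## 6. Automata from coloured rules

We next build automata that remember what they have read below a certain node, and what they still expect to read above it. Clashes can then arise only where the two modes meet.

**Rules and views.** Let $H$ be a finite set of *nonterminals*, used as additional constants. A *rule* has a *head* $q\in H$ and a *body*
$$u\#f(t_1,\dots,t_k),$$
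in which the displayed interior node is designated as the *centre*. Part 0 of the rule is $(q,u)$, and part $i\ge1$ is $t_i$. *View* $i$ is what remains when part $i$ is omitted:

- view 0 is the tree $f(t_1,\dots,t_k)$;
- view $i\ge1$ is the pair $(q,\,u\#f(t_1,\dots,t_{i-1},\square,t_{i+1},\dots,t_k))$.

The weight of a pair is that of its context.

For $0<\kappa\le1$, a *κ-centre* of a body of weight $w$ is a lowest interior node whose subtree weight $b$ satisfies $w-b\le\kappa b$. One exists, since the root satisfies this inequality. With such a centre, if part $i$ has weight $j$ and view $i$ has weight $v=w-j$, then
$$j\le\kappa v\quad(i=0),\qquad \kappa j<v\quad(i\ge1).\tag{3}$$
In both cases $v\ge\kappa w/2$.

**The automaton of a family.** Let $\mathcal R$ be a finite family of coloured rules. A *lower object* is a subtree of a body at a node off the path from the root to the centre. An *upper object* is a pair $(q,u')$, where $q$ is the head of a rule and $u'$ is the context of a node on that path.

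The automaton $B(\mathcal R)$ has the states $H$, a state $[t]$ for each lower object of positive weight, and a state $\langle q,u'\rangle$ for each upper object with $u'\ne\square$. We write $[x]=x$ for $x\in V_0\cup H$, and $\langle q,\square\rangle=q$. There are three types of transitions:

- **(L)** $g([s_1],\dots,[s_k])\to[g(s_1,\dots,s_k)]$, for each lower object $g(s_1,\dots,s_k)$;
- **(U)** $g([s_1],\dots,\langle q,u''\rangle,\dots,[s_k])\to\langle q,u'\rangle$, for each upper object $(q,u'')$ with $u''=u'\#g(s_1,\dots,\square,\dots,s_k)$;
- **(C)** $f([t_1],\dots,[t_k])\to\langle q,u\rangle$, for each rule.

**Lemma 6.1.** *A tree can reach $q\in H$ in $B(\mathcal R)$ if and only if it is derivable from $q$ by the rules. If no view is a lower or upper object, then every clash in position $i$ is between the (C)-transitions of two rules with the same view $i$.*

*Proof.* A derivation clearly gives a run. Conversely, follow a run downwards from $q$. It uses (U)-transitions until it meets the (C)-transition of a rule with head $q$, and these transitions spell out that rule's context $u$. A state $[t]$ is reached only by $t$, with its nonterminals replaced by trees reaching them. The first claim follows by induction.

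In an (L)-transition, the target and the argument list determine each other. A (U)-transition has exactly one argument $\langle q,u''\rangle$ with $u''\ne\square$. This argument determines the transition and is determined by the other positions. So there are no clashes within type (L) or within type (U).

Types (L) and (U) differ both in the target and in an argument. Types (L) and (C) always differ in the target, so a clash would make a view 0 a lower object. Types (U) and (C) always differ in the special argument, so a clash would make the corresponding view an upper object. □

**Markers.** Fix an integer $K\ge2$. The *anchor* of a part of positive weight is its interior node adjacent to the centre. A *marker* is a connected set of exactly $K$ interior nodes of colour 0 inside one part. A coloured rule is *tidy* if every marker contains the anchor of its part.

**Lemma 6.2.** *In a family of tidy rules, a view containing a marker is neither a lower nor an upper object.*

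*Proof.* Every object lies inside one part of some rule. A marker in view 0 avoids the root of that view, whereas a lower object can contain an anchor only as its root. A marker in view $i\ge1$ avoids the parent of $\square$, whereas an upper object can contain an anchor only as the parent of $\square$. In either case, we would obtain a marker without its anchor. □

**Lemma 6.3** (Colouring lemma). *Let $1<\theta<c$. There are $K$ and $N$, depending only on $m$, $c$ and θ, with the following property.*

*Consider a finite family of uncoloured rules, possibly with repetitions, all of whose views have weight at least $N$. For each $i$, declare some unordered pairs of members with the same view $i$ to be $i$-rivals. Suppose that a member whose view $i$ has weight $v$ has at most $\theta^v$ $i$-rivals.*

*Then each member can be coloured so that all are tidy, every view contains a marker, and $i$-rivals receive different coloured views $i$.*

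*Proof.* Choose $K\ge2$ with $c^{1-1/K}>\theta$. Colour every centre 1.

Consider a part of weight $j\ge K$. Give colour 0 to a connected set of $K$ interior nodes containing the anchor. Give colour 1 to its at most $(m+1)K$ interior neighbours in the part.

The remaining interior nodes form a forest. Repeatedly take a lowest node whose remaining subtree has at least $K$ nodes, colour it 1, and detach that subtree. This colours at most $j/K$ nodes and leaves uncoloured components with fewer than $K$ nodes. However the other nodes are coloured, the part has exactly one marker.

Call the interior nodes not yet coloured *free*. A view of weight $v$ consists of the centre and at most $m$ parts. It contains a marker if $v>mK$. It has at least $(1-1/K)v-C$ free nodes, where $C=m(m+2)K+1$.

Treat the members one at a time, choosing the free colours uniformly at random. If the views of the current member have weights $v_0,\dots,v_k$, then the probability that some view coincides with that of an earlier rival is at most
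$$\sum_{i=0}^k\theta^{v_i}\,c^{\,C-(1-1/K)v_i}.$$
For large $N$ this is below 1, so a suitable choice always exists. □

## 7. The sharp upper bounds

**Finite targets.** We use a distinguishing function modelled on Tunstall's codes [13].

**Lemma 7.1.** *Put $\tau=s+y_*$. For every real $M\ge2$, there is a total distinguishing function $\delta_M$ over $V$, of size $O(M\log M)$, with the following property. For every real $J\ge0$, each value is taken by at most $\max\{1,\tau\gamma^J/M\}$ trees of weight at most $J$.*

*Proof.* Give each constant probability $1/\tau$, and each symbol of arity $k\ge1$ probability $\tau^{k-1}/\gamma$. These numbers sum to $(s+\varphi(\tau)/\gamma)/\tau=1$. Extend them multiplicatively to words. The Polish word of $t$ then has probability $\gamma^{-\|t\|}/\tau$.

Let $\delta_M(t)$ be the shortest prefix of this word with probability at most $1/M$, or the whole word if there is none. Different trees with the same value share a prefix of probability at most $1/M$, and they still do so inside any context. Hence $\delta_M$ is computed by a deterministic automaton.

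Words of probability above $1/M$ have length $O(\log M)$, and there are at most $M$ of each length. This gives the size bound. Finally, Polish words are prefix-free, so those extending a given prefix have total probability at most that of the prefix. This gives the last claim. □

*Proof of Theorem 3.3.* The lower bound is Proposition 4.3. For $c=1$, the function $\iota_{\ell+1}$ gives the upper bound.

Let $2\le c\le\gamma$, and fix $0<\kappa<1$ and θ with $\gamma^\kappa<\theta<c$. For large $\ell$, put $M=\gamma^{(1-\kappa)\ell}$, and let $\delta_M$ act on coloured trees by ignoring colours. Let $N_0$ be a large constant, independent of $\ell$.

Given $T\subseteq W_1\cup\dots\cup W_\ell$, take $H=\{S\}$. For each $t\in T$ of weight at least $N_0$, form one rule with head $S$, body $t$ and a κ-centre. Two rules are 0-rivals if they have the same view 0. For $i\ge1$, they are $i$-rivals if they have the same view $i$ and their parts $i$ have the same $\delta_M$-value.

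Consider a view $i$ of weight $v$. For $i=0$, (3) leaves $O(\gamma^{\kappa v})$ possible parts. For $i\ge1$, (3) shows that the weight $j$ of the missing part satisfies
$$j-\kappa v\le(1-\kappa)(j+v)\le(1-\kappa)\ell.$$
By Lemma 7.1, there are then at most $\tau\gamma^{\kappa v}$ rivals. Since $v\ge\kappa N_0/2$, Lemma 6.3 applies when $N_0$ is large enough.

Let $B$ be the automaton of the coloured rules, with final state $S$. By Lemmas 6.1 and 6.2, it is deterministic. Its clashes involve only arguments $[t]$ and $[t']$ with $\delta_M(t)\ne\delta_M(t')$, and these are reached only by $t$ and $t'$. So $T(B)\in\delta_M$-DT by Lemma 2.1.

By Lemma 2.2, $\delta_M\times\iota_{N_0}$ covers $T$. Hence $\limsup E_c(\ell)^{1/\ell}\le\gamma^{1-\kappa}$. Now let κ tend to $\log_\gamma c$. □

**Arbitrary targets.** Large pieces can be treated by the colouring lemma. Small branching pieces have too few nodes for that, and we treat them with Lemma 5.1.

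**Theorem 7.2.** *Let $c>\gamma$. There is $N_0$, depending only on $V$ and $c$, with the following property. For every tree automaton $A$ with $n\ge2$ states, the language $\{t\in T(A)\mid\|t\|\ge N_0\}$ has a colouring accepted by a 0-reversible automaton with $n^{O(1)}$ states.*

*Proof.* Fix $\eta>1$ and θ with $\gamma\eta^2<\theta<c$. The constant $N_0$ is specified below. Let $Q$ be the state set of $A$, let $\bar Q$ be a barred copy of it, and put $H=\{S\}\cup Q\cup\bar Q$.

We use only *valid* rules. Their bodies contain at most $m$ occurrences of nonterminals, none of them $S$. With bars ignored, $A$ must be able to evaluate the body to the head, or to a final state if the head is $S$.

*The rules.* Let $\ell_0\ge N_0$ be least with $\eta^{\ell_0}\ge(2n+1)^{m+1}$. A valid rule is *short* if it has weight below $\ell_0$ and at least two nonterminals in its body, all of them barred and lying in different parts $t_i$ below the centre.

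Let $R$ consist of the short rules and one dummy element, and take $X$ and μ from Lemma 5.1. Let $\ell_1\ge\ell_0$ be least with $\eta^{\ell_1}\ge(2n+1)|X|$.

The *long* rules are the valid rules of weight at most $(m+1)\ell_1$ of the following kinds, each with one chosen 1-centre:

- (a) head $S$, no nonterminal in the body, and weight at least $N_0$;
- (b) head other than $S$, no nonterminal in the body, and weight at least $\ell_1$;
- (c) any head, at least one nonterminal in the body, none of them barred, and weight at least $\ell_0$.

A rule of kind (b) is included once for every $x\in X$, and this copy has *offset* $x$. All other rules have offset 0.

*Colouring the rules.* The *shape* of a body or part is obtained by turning its nonterminals into anonymous holes. By the choice of $\ell_0$ and $\ell_1$, at most $\eta^w$ long rules have a given shape of weight $w$.

Declare any two long rules with the same view $i$ to be $i$-rivals. If that view has weight $v$, then the missing part has weight at most $v$ by (3). It has at most $m$ holes, so there are at most $v^{O(1)}\gamma^v$ shapes for it. The number of rivals is therefore at most
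$$v^{O(1)}\gamma^v\eta^{2v},$$
with constants independent of $A$. Since $v\ge N_0/2$, we can choose $N_0$, depending only on $V$ and $c$, so that Lemma 6.3 applies.

Colour the long rules by that lemma, and give all interior nodes of short rules colour 1. Let $B$ be the automaton of the resulting tidy family.

By Lemma 6.2, no view of a long rule is an object. For short rules, count barred leaves. A lower object has at most one, while view 0 of a short rule has at least two. The context of an upper object has none, while every other view of a short rule has at least one. So no view of a short rule is an object either.

Barred leaves also distinguish the views of short rules from those of long rules. By Lemma 6.1, all clashes in $B$ are between (C)-transitions of short rules. Moreover, different members of the family have different (C)-transitions.

*Removing the remaining clashes.* The states of $B'$ are the pairs $(p,x)$, where $p$ is a state of $B$ and $x\in X$. Constants count as having second component 0. The only final state is $(S,0)$. Each transition $g(p_1,\dots,p_k)\to p_0$ of $B$ gives the transitions
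$$g\big((p_1,x_1),\dots,(p_k,x_k)\big)\to(p_0,\ x_1+\dots+x_k+o).$$
Here $o$ is the offset of the rule for type (C), and 0 for the other types. We impose one restriction: in the (C)-transition of a short rule $r$, we require $\mu(x_j)=r$ whenever the part $t_j$ contains a nonterminal.

Suppose that two transitions of $B'$ clash in position $i$. They cannot come from the same transition of $B$, since any $k$ of the $k+1$ group elements determine the last. So they come from different short rules $r$ and $r'$ with the same view $i$. This view retains a part $t_j$ with a nonterminal. Then $r=\mu(x_j)=r'$, a contradiction. Thus $B'$ is 0-reversible.

*The accepted language.* By Lemma 6.1 and validity, every tree accepted by $B'$ is a coloured member of $T(A)$. Its derivation uses a rule of kind (a) or (b), so its weight is at least $N_0$.

Conversely, let $t\in T(A)$ have weight at least $N_0$, and fix an accepting run. Cut $t$ as in Section 5. If there are cut nodes, extend the topmost piece up to the root, which adds weight less than $\ell_0$. Otherwise, take $t$ as the only piece.

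Fill each hole with its state in the run, barred exactly if the piece containing the hole has weight below $\ell_0$. Give the top piece head $S$, and give every other piece the nonterminal in the corresponding hole as its head. Every piece is now a short or a long rule.

Assign elements of $X$ to the pieces top-down, starting with 0. Consider a piece with value $x$.

- If it is of kind (a), it is the top piece, so $x=0$.
- If it is of kind (b), use the copy with offset $x$.
- If it has one hole, pass $x$ to that hole.
- If it has several holes, split $x$ among them by Lemma 5.1. For a short rule $r$, make every μ-value equal to $r$.

The colours of these rules give a coloured version of $t$ on which $B'$ reaches $(S,0)$.

*Size.* We have $\ell_0=O(\log n)$, hence $|X|=n^{O(1)}$ and $\ell_1=O(\log n)$. So there are $n^{O(1)}$ rules, each of weight $O(\log n)$, and $B'$ has $n^{O(1)}$ states. □

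By Lemmas 2.1 and 2.2, the function $\iota_{N_0}$ covers every regular tree language when $c>\gamma$. This proves item 4 and completes the proof of Theorem 3.2.

## 8. Discussion and prospects

For alphabets with a symbol of arity at least two, the least number of colours with which one class δ-DT represents all regular tree languages is $\lfloor\gamma\rfloor+1$. At that number the choice of δ is simple, since it only has to tell small trees apart. With fewer colours, no choice works.

Our colourings depend on the target and are combinatorial codes. We do not claim that natural annotations resemble them. The lower bounds hold for every annotation of interior nodes with the given number of colours, natural or not.

Three questions remain. The first is the growth of $D_c(n)$ at $c=\gamma$, where our bounds are far apart. The second is the exact exponent for $2\le c<\gamma$. Proposition 4.4 shows that it can exceed the value suggested by Theorem 3.3. The third concerns monadic alphabets, that is, strings. There, forbidding one subtree removes only a constant fraction of the trees, so our argument for the critical number of colours does not carry over.
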